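\documentclass[11pt,fleqn]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{qax}{Quantitative Axiomatization}
\renewcommand{\theqax}{\Roman{qax}}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\III}{\mathrm{III}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\textbf{Quantitative Axiomatizations of Expected Values\\ for Variable Network Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
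\noindent
On component additive variable network games, the Expected Myerson Value is characterized by component balance together with either equal bargaining power or balanced contributions. The Expected Position Value is characterized by component balance and balanced link contributions. We determine how far a player's payoff under a component balanced rule can be from these values when the second axiom holds only up to an additive error $\eps$.

With $n$ players, the worst-case distance is $\eps\, n!/(\ln 2)^n$, up to a factor polynomial in $n$, for equal bargaining power. It is exactly $\eps (n-1)/2$ for balanced contributions, and it is $(\tfrac12+o(1))\,\eps\, n\ln n$ for balanced link contributions. The known axiomatizations are the case $\eps=0$. Thus the two axiomatizations of the Expected Myerson Value, although equivalent when they hold exactly, differ by a superexponential factor in their tolerance of error.
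\end{abstract}

\begin{description}
\item[Keywords:] Variable network game; Expected Myerson Value; Expected Position Value; approximate axioms; ordered Bell numbers.
\item[JEL classification:] C71, D85.
\end{description}

\section{Introduction}

A standard way to justify a division of the wealth generated in a network is to derive it from a principle of reciprocity. \citet{Myerson1977} required that the two ends of a link gain equally from it, and showed that only one rule does so while paying every component its worth. \citet{Myerson1980} obtained the same rule from balanced contributions, which compares the effects that two players have on each other by withdrawing. These results were carried over to network games by \citet{JW1996} and \citet{Slikker2007}. The latter paper also characterizes the Position Value of \citet{Meessen1988} and \citet{BOT1992} through a third principle, balanced link contributions.

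Random networks were brought into this theory by \citet{Calvo1999} and \citet{Gomez2008} for communication situations, and by \citet{Borkotokey2021} for network games with independent links. \citet{CGGBK} allow an arbitrary distribution over networks. For the resulting \emph{variable network games} they prove three axiomatizations. Given component additivity and component balance, the Expected Myerson Value is singled out by equal bargaining power (I) and by balanced contributions (II), and the Expected Position Value by balanced link contributions (III). In another direction, \citet{Navarro2007} and \citet{Huettner2026} admit externalities across components of a deterministic network. They characterize the rules satisfying, respectively, equal bargaining power and balanced contributions between neighbors.

All these theorems assume that reciprocity holds exactly. They give no explicit guarantee for a rule whose payoffs are rounded, estimated or negotiated, and which therefore violates the axiom slightly. The question whether an approximate solution of an equation is near an exact one goes back to \citet{Hyers1941}, and \citet{ChambersEchenique} have recently pursued it for the axioms of decision theory. For a fixed number of players, some finite error bound follows from uniqueness and linear algebra. What has to be determined is its size.

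\paragraph{Our contribution: Quantitative axiomatizations}

Consider a component balanced rule on the component additive variable network games with $n$ players. Suppose that it violates property $\alpha\in\{\I,\II,\III\}$ by at most $\eps$. Let $K_\alpha(n)$ be the least number such that every such rule pays every player within $K_\alpha(n)\,\eps$ of the corresponding expected value. We prove that
\begin{equation}\label{eq:summary}
\frac{F_n}{2n^3}\leqslant K_\I(n)\leqslant \frac{n^3F_n}{8},\qquad
K_\II(n)=\frac{n-1}{2},\qquad
K_\III(n)=\frac{n\ln n}{2}+O(n\ln\ln n),
\end{equation}
where $F_n\sim n!/\bigl(2(\ln 2)^{n+1}\bigr)$ is the number of ordered partitions of the player set. Setting $\eps=0$ returns the three uniqueness theorems of \citet{CGGBK}. The same constants apply to deterministic network games, where to our knowledge they have not been determined either.

The first estimate is the main result. It shows that approximately equal bargaining power is a very weak restriction. With twenty players, violations of at most $10^{-17}$ can move a payoff by more than one unit, whereas $K_\II(20)=9.5$ and $K_\III(20)<34$. The lower bound persists for rules that are anonymous, linear in the game, and expectations of a deterministic rule. Our bounds identify the factorial and exponential terms of $K_\I(n)$, but leave the power of $n$ open. The second estimate is elementary and serves as a benchmark. For the third, the main work is the lower bound, which uses disjoint paths in a random network.

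Two earlier ideas enter the proof of the main result. The lower bound perturbs the Myerson Value by means of the fair rule for games with externalities \citep{Navarro2007}. That rule is closely related to the value of \citet{Myerson1977b} for partition function games, whose formula already has factorial coefficients. The upper bound measures a function of the network by the coefficient norm of its dual polynomial, a representation studied for matchings by \citet{BN2020} and \citet{Beniamini2020}. The new step is a recursion over connected coalitions. It shows that no pattern of violations beats the lower bound by more than a polynomial factor.

\paragraph{Structure of the paper}

Section 2 recalls the model and the exact axiomatizations. Section 3 defines the constants $K_\alpha(n)$, reduces their computation to a problem about transfers, and gives two examples. Sections 4 and 5 treat the Expected Myerson Value and the Expected Position Value. Section 6 discusses extensions and what remains open.

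\section{Preliminaries: Variable network games}

The player set is $N=\{1,\dots,n\}$ with $n\geqslant2$. We write $\#S$ for the size of a set, $S-i$ for $S\setminus\{i\}$, and $\one[\cdot]$ for an indicator. Our notation is close to that of \citet{CGGBK}.

\subsection{Network preliminaries}

For $S\subseteq N$, let $g_S$ be the set of all links $ij=\{i,j\}$ between distinct members of $S$. A \emph{network} is a subset of $g_N$, and $\mathbb G^N$ is the set of networks. We let $L_i$ be the set of all links containing $i$, and put $g|S=g\cap g_S$ and $g-ij=g\setminus\{ij\}$. In particular, $g-ij=g$ when $ij\notin g$.

A \emph{block} of $g$ is a maximal set of players joined to each other by paths in $g$. An isolated player forms a block alone, so the blocks partition $N$. Let $B_i(g)$ be the block of player $i$ and $k(g)$ the number of blocks. We often use the following fact: if $x\subseteq g$, then every block of $g$ is a union of blocks of $x$.

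For a partition $P$ of a set of players, let $g_P=\bigcup_{S\in P}g_S$. The \emph{ordered Bell number} is $F_r=\sum_P(\#P)!$, where $P$ runs over the partitions of a set of size $r$, and $F_0=1$. Conditioning on the first part of an ordered partition gives $F_r=\sum_{s<r}\binom rs F_s$ for $r\geqslant1$. Hence, for all $r\geqslant 0$,
\begin{equation}\label{eq:Bell}
F_{r+1}\geqslant (r+1)F_r\qquad\text{and}\qquad \sum_{s=0}^r\binom rs F_s\leqslant 2F_r .
\end{equation}
It is classical that $F_r\sim r!/\bigl(2(\ln2)^{r+1}\bigr)$ \citep[Section 5.2]{Wilf1994}. Finally, $H_d=\sum_{s=1}^d 1/s$, with $H_0=0$.

\subsection{Games and allocation rules}

A \emph{network game} is a function $v\colon\mathbb G^N\to\mathbb R$ with $v(\varnothing)=0$. It is \emph{component additive} if $v(g)=\sum_B v(g|B)$ for every $g$, the sum running over the blocks of $g$. All network games in Sections 2--5 are assumed to be component additive.

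A \emph{variable network game} is a pair $(v,\rho)$, where $\rho$ is a probability distribution on $\mathbb G^N$. The \emph{extent} $g(\rho)$ consists of the links that form with positive probability. The \emph{restriction} $\rho_h$ is the distribution of $g\cap h$ when $g$ is drawn from $\rho$. Clearly,
\begin{equation}\label{eq:restrict}
(\rho_h)_{h'}=\rho_{h\cap h'},\qquad g(\rho_h)=g(\rho)\cap h,\qquad \rho_{g(\rho)}=\rho .
\end{equation}
Removing the link $ij$ means restricting to $g_N-ij$, and removing player $i$ means restricting to $g_N\setminus L_i$.

An \emph{allocation rule} $\Psi$ assigns to each $(v,\rho)$ a vector $\Psi(v,\rho)\in\mathbb R^N$ that pays zero to the players isolated in $g(\rho)$. It is \emph{component balanced} if
\[
\sum_{i\in B}\Psi_i(v,\rho)=\sum_{g\in\mathbb G^N}\rho(g)\,v(g|B)\qquad\text{for every block $B$ of $g(\rho)$.}
\]
No linearity or continuity is assumed, either in $v$ or in $\rho$.

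The \emph{Myerson Value} $Y^m(v,g)$ is the Shapley value of the game $S\mapsto v(g|S)$. The \emph{Position Value} $Y^p(v,g)$ gives each link of $g$ its Shapley value in the game $h\mapsto v(h)$, $h\subseteq g$, and splits this amount equally between its two ends. The \emph{Expected Myerson Value} and \emph{Expected Position Value} are
\[
\Psi^m(v,\rho)=\sum_g\rho(g)\,Y^m(v,g)\qquad\text{and}\qquad \Psi^p(v,\rho)=\sum_g\rho(g)\,Y^p(v,g).
\]

\subsection{The exact axiomatizations}

A \emph{payoff table} is any map $X\colon\mathbb G^N\to\mathbb R^N$. For a real function $a$ on $\mathbb G^N$, put
\[
\partial_j a(h)=\sum_{l\in h\cap L_j}\,[\,a(h)-a(h-l)\,].
\]
The three \emph{residuals} of $X$ for players $i,j$ at the network $h$ are
\begin{align*}
R^\I_{ij}(X,h)&=[X_i(h)-X_i(h-ij)]-[X_j(h)-X_j(h-ij)],\\
R^\II_{ij}(X,h)&=[X_i(h)-X_i(h\setminus L_j)]-[X_j(h)-X_j(h\setminus L_i)],\\
R^\III_{ij}(X,h)&=\partial_jX_i(h)-\partial_iX_j(h).
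\end{align*}
A rule $\Psi$ satisfies \emph{equal bargaining power}, \emph{balanced contributions} or \emph{balanced link contributions} if, for every $(v,\rho)$, the table $h\mapsto\Psi(v,\rho_h)$ has zero residuals of type I, II or III, respectively. By \eqref{eq:restrict}, these are the properties defined by \citet{CGGBK}. Write $\Psi^\I=\Psi^\II=\Psi^m$ and $\Psi^\III=\Psi^p$.

\begin{theorem}[\citealp{CGGBK}]\label{thm:exact}
For each $\alpha\in\{\I,\II,\III\}$, the rule $\Psi^\alpha$ is component balanced and satisfies property $\alpha$. It is the only such rule on the component additive variable network games.
\end{theorem}

We use only the first sentence of this theorem. Taking $\rho(g_N)=1$, it includes a result of \citet{Slikker2007}: the table $Y^p(v,\cdot)$ pays each block $B$ of $h$ the total $v(h|B)$ and has zero residuals of type III.

\section{Approximate axioms}

We measure the violation of a property by the largest residual.

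\begin{definition}
The \textbf{defect} of type $\alpha$ of a table $X$ is
$\eps^\alpha(X)=\max_{h,\ i\ne j}|R^\alpha_{ij}(X,h)|$.
The defect $\eps^\alpha(\Psi;v,\rho)$ of a rule $\Psi$ at $(v,\rho)$ is the defect of the table $h\mapsto\Psi(v,\rho_h)$.

The \textbf{error constant} $K_\alpha(n)$ is the least $K$ such that
\[
|\Psi_i(v,\rho)-\Psi_i^\alpha(v,\rho)|\leqslant K\,\eps^\alpha(\Psi;v,\rho)
\]
for all component balanced rules $\Psi$, all $(v,\rho)$ and all $i\in N$.
\end{definition}

The defect at $(v,\rho)$ involves a single network game and the finitely many restrictions of $\rho$. Our upper bounds need no other information on the residuals. Our lower bounds come from rules whose defect is at most one on the entire domain.

\subsection{Transfer schemes}

Two component balanced rules differ by transfers within blocks.

\begin{definition}
A \textbf{transfer scheme} is a payoff table $D$ such that $\sum_{i\in B}D_i(h)=0$ for every network $h$ and every block $B$ of $h$.
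\end{definition}

\begin{proposition}\label{prop:reduce}
Let $\alpha\in\{\I,\II,\III\}$.
\begin{enumerate}
\item[(a)] If $\Psi$ is component balanced, then $D(h)=\Psi(v,\rho_h)-\Psi^\alpha(v,\rho_h)$ is a transfer scheme. It satisfies $\eps^\alpha(D)=\eps^\alpha(\Psi;v,\rho)$ and $D(g(\rho))=\Psi(v,\rho)-\Psi^\alpha(v,\rho)$.
\item[(b)] If $D$ is a transfer scheme, then $\Psi(v,\rho)=\Psi^\alpha(v,\rho)+D(g(\rho))$ is a component balanced allocation rule. Its defect of type $\alpha$ is at most $\eps^\alpha(D)$ at every $(v,\rho)$.
\end{enumerate}
Consequently, $K_\alpha(n)$ is the least $K$ such that $|D_i(g)|\leqslant K\eps^\alpha(D)$ for all transfer schemes $D$, networks $g$ and players $i$.
\end{proposition}

\begin{proof}
In (a), the two rules pay the same total to every block of $g(\rho)\cap h$, and hence to every block of $h$. Residuals are linear in the table, and those of $\Psi^\alpha$ vanish. The last equality follows from \eqref{eq:restrict}.

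In (b), the added vector sums to zero on every block of the extent, and in particular vanishes at isolated players. By \eqref{eq:restrict}, the residual of $h\mapsto\Psi(v,\rho_h)$ at $h$ is $R^\alpha_{ij}(D,h\cap g(\rho))$. The final assertion follows because every network is the extent of some distribution.
\end{proof}

\subsection{Dividends}

Following \citet{Harsanyi1959}, the \emph{dividends} $\hat a(x)$ of a function $a$ on $\mathbb G^N$ are defined by either of the equivalent relations
\begin{equation}\label{eq:div}
a(h)=\sum_{x\subseteq h}\hat a(x),\qquad \hat a(x)=\sum_{h\subseteq x}(-1)^{\#x-\#h}a(h).
\end{equation}
We allow $a(\varnothing)\neq0$.

\begin{lemma}\label{lem:div}
Let $D$ be a payoff table.
\begin{enumerate}
\item[(a)] $D$ is a transfer scheme if and only if $\sum_{i\in B}\hat D_i(x)=0$ for every $x$ and every block $B$ of $x$. In that case,
\begin{equation}\label{eq:average}
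\hat D_i(x)=\frac1{\#B_i(x)}\sum_{t\in B_i(x)}\bigl(\hat D_i(x)-\hat D_t(x)\bigr).
\end{equation}
\item[(b)] The dividend of $R^\I_{ij}(D,\cdot)$ at $x$ is $\one[ij\in x]\,\bigl(\hat D_i(x)-\hat D_j(x)\bigr)$. In particular, $\eps^\I(D)=0$ if each vector $\hat D(x)$ is constant on every block of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
A block of a network is a union of blocks of each of its subnetworks. Summing the two relations in \eqref{eq:div} over a block therefore gives both implications in (a), and \eqref{eq:average} follows. For (b), note that $a(h)-a(h-ij)=\sum_{x\subseteq h}\one[ij\in x]\,\hat a(x)$.
\end{proof}

\paragraph{Two examples: How violations accumulate}

Errors in equal bargaining power can already be amplified exponentially on a very sparse extent.

\begin{example}[A line]\label{ex:line}
Let $g=\{l_1,\dots,l_{n-1}\}$ with $l_s=\{s,s+1\}$. For a transfer scheme $D$, write $\delta_s=R^\I_{s,s+1}(D,\cdot)$. If $x\subseteq g$ and $B_1(x)=\{1,\dots,m\}$, Lemma \ref{lem:div} gives
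\[
\hat D_1(x)=\sum_{s<m}\frac{m-s}{m}\,\hat\delta_s(x)=\sum_{1\leqslant s\leqslant r<m}\frac{s}{r(r+1)}\,\hat\delta_s(x).
\]
Here $r<m$ means that $l_1,\dots,l_r\in x$. Sum over $x\subseteq g$ and apply inclusion--exclusion. Since $\delta_s(h)=0$ when $l_s\notin h$, we get
\[
D_1(g)=\sum_{1\leqslant s\leqslant r<n}\frac{s}{r(r+1)}\sum_{A\subseteq\{l_1,\dots,l_r\}-l_s}(-1)^{\#A}\,\delta_s(g\setminus A).
\]
Hence $|D_1(g)|\leqslant\frac12(2^{n-1}-1)\,\eps^\I(D)$.

This bound is attained. On a forest, the differences along links and the totals of the blocks can be prescribed freely. By induction on $\#h$ we may thus define $D(h)$ for $h\subseteq g$ with zero block totals and $\delta_s(h)=(-1)^{\#g-\#h}$ for all $l_s\in h$. For other networks put $D(h)=D(h\cap g)$.
\end{example}

One might suspect that amplification requires payoffs to react to links in other components. The next example shows that it does not.

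\begin{example}[Transfers in connected networks only]\label{ex:local}
Let
\[
\Phi_i(h)=\sum_{S\colon 1\in S\subsetneq N}\Bigl(\one[i\in S]-\frac{\#S}{n}\Bigr)\,\one[\,g_S\cup g_{N\setminus S}\subseteq h\,].
\]
Then $\sum_i\Phi_i=0$, and $\eps^\I(\Phi)=0$ by Lemma \ref{lem:div}(b). Define a transfer scheme by $D(h)=\Phi(h)$ if $k(h)=1$, and $D(h)=0$ otherwise.

A residual $R^\I_{ij}(D,h)$ can be nonzero only if $k(h)=1$ and $k(h-ij)=2$. It then equals $\Phi_i(h)-\Phi_j(h)=\Phi_i(h-ij)-\Phi_j(h-ij)$. At most one set $S$ contributes to $\Phi(h-ij)$, so $\eps^\I(D)\leqslant1$. Nevertheless, $D_1(g_N)=2^{n-2}(n-1)/n$.
\end{example}

\section{Quantitative axiomatizations of the Expected Myerson Value}

\paragraph{Equal Bargaining Power}

The worst case is much larger than in these examples. It is governed by the ordered Bell numbers.

\begin{qax}\label{QI}
Every component balanced rule $\Psi$ satisfies
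\[
|\Psi_i(v,\rho)-\Psi^m_i(v,\rho)|\leqslant\tfrac18\,n^3F_n\;\eps^\I(\Psi;v,\rho)
\]
for every component additive variable network game $(v,\rho)$ and every player $i$.

Conversely, there is a component balanced rule whose defect of type $\I$ is at most one everywhere, and which pays player $1$ at least $F_n/(2n^3)$ more than $\Psi^m$ whenever the extent is complete. In particular,
\[
\ln K_\I(n)=\ln\frac{n!}{(\ln2)^n}+O(\ln n).
\]
\end{qax}

The construction behind the lower bound has two further consequences. On a complete extent, every division of the expected wealth is compatible with nearly equal bargaining power. Moreover, the usual regularity requirements do not remove the problem. Here a rule is \emph{anonymous} if it commutes with relabelling the players.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] Let $g(\rho)=g_N$ and let $y\in\mathbb R^N$ satisfy $\sum_iy_i=0$. There is a component balanced rule $\Psi$ with $\Psi(v,\rho)=\Psi^m(v,\rho)+y$ whose defect of type $\I$ is everywhere at most $2n^3\max_{i,j}|y_i-y_j|/F_n$.
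\item[(b)] For $n\geqslant3$, the bound $K_\I(n)\geqslant F_n/(2n^3)$ remains true if the definition of $K_\I(n)$ is confined to rules that are anonymous, linear in $v$, and of the form $\sum_g\rho(g)Y(v,g)$.
\end{enumerate}
\end{corollary}

Both results are proved in Section 4.1.

\paragraph{Balanced Contributions}

The second characterization of the same value tolerates errors far better.

\begin{qax}\label{QII}
Every component balanced rule $\Psi$ satisfies
\[
|\Psi_i(v,\rho)-\Psi^m_i(v,\rho)|\leqslant\tfrac12(n-1)\;\eps^\II(\Psi;v,\rho)
\]
for every component additive variable network game $(v,\rho)$ and every player $i$. The constant is best possible, so $K_\II(n)=(n-1)/2$.
\end{qax}

The proof is in Section 4.2.

\subsection{Proof of Quantitative Axiomatization I}

By Proposition \ref{prop:reduce} it suffices to study transfer schemes. We first introduce a norm that converts identities between dividends into bounds on payoffs. We then prove the upper bound and the lower bound in turn.

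For $A\subseteq g_N$ let $z_A(x)=\one[x\cap A=\varnothing]$. These functions form a basis of the real functions on $\mathbb G^N$, being the multilinear monomials in the indicators of absent links. For $f=\sum_A f_Az_A$ put $\|f\|=\sum_A|f_A|$. Since $z_Az_{A'}=z_{A\cup A'}$, we have $\|ff'\|\leqslant\|f\|\,\|f'\|$. Define the bilinear pairing
\[
\langle f,a\rangle=\sum_{x\in\mathbb G^N}f(x)\,\hat a(x).
\]
By \eqref{eq:div},
\begin{equation}\label{eq:pair}
\langle z_A,a\rangle=a(g_N\setminus A),\qquad\text{and hence}\qquad|\langle f,a\rangle|\leqslant\|f\|\,\max_h|a(h)|.
\end{equation}
For nonempty $S\subseteq N$, let $\chi_S(x)=1$ if $S$ is a block of $x|S$, and $\chi_S(x)=0$ otherwise. Thus $\chi_S$ indicates that $S$ is internally connected. The next identities are standard forms of M\"obius inversion on the partition lattice \citep{Rota1964}.

\begin{lemma}\label{lem:partition}
With $P$ ranging over the partitions of $S$ in the first sum and of $N$ in the second,
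\begin{align}
\chi_S&=\sum_P(-1)^{\#P-1}(\#P-1)!\;z_{g_S\setminus g_P},\label{eq:chi}\\
k&=1+\sum_{P\colon\#P\geqslant2}(-1)^{\#P}(\#P-2)!\;z_{g_N\setminus g_P}.\label{eq:k}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $x|S$ splits $S$ into $r$ blocks. Count the colorings of $S$ with $q$ colors that are constant on these blocks, according to their partition into color classes. This gives
\[
q^r=\sum_P q(q-1)\cdots(q-\#P+1)\;z_{g_S\setminus g_P}(x),
\]
an identity of polynomials in $q$. Differentiating at $q=0$ gives \eqref{eq:chi}. Taking $S=N$ and differentiating at $q=1$ gives \eqref{eq:k}.
\end{proof}

By \eqref{eq:chi}, $\|\chi_S\|=c_{\#S}$, where $c_r=\sum_P(\#P-1)!$ is a sum over the partitions of an $r$-set. The coefficient of $u^r/r!$ in $(e^u-1)^s$ is $s!$ times the number of partitions of an $r$-set into $s$ parts. Therefore
\begin{equation}\label{eq:C}
C(u):=\sum_{r\geqslant1}c_r\frac{u^r}{r!}=\sum_{s\geqslant1}\frac{(e^u-1)^s}{s}=-\ln(2-e^u).
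\end{equation}

\subsubsection*{The error is at most $n^3F_n/8$ times the defect}

Let $D$ be a transfer scheme and $\eps=\eps^\I(D)$. Define
\begin{equation}\label{eq:gamma}
\gamma_2=1,\qquad\gamma_m=6\sum_{r=1}^{m-2}\binom{m-3}{r-1}c_r\,\gamma_{m-r}\quad(m\geqslant3).
\end{equation}
The key estimate compares two players who are connected within a given coalition.

\begin{claim}\label{cl:key}
For every $S\subseteq N$, all distinct $s,t\in S$, and every function $f\colon\mathbb G^N\to\mathbb R$,
\[
|\langle f\chi_S,\,D_s-D_t\rangle|\leqslant\gamma_{\#S}\,\|f\|\,\eps .
\]
\end{claim}

\begin{proof}
We use induction on $m=\#S$. If $m=2$, then $\chi_S(x)=\one[st\in x]$. By Lemma \ref{lem:div}(b) the pairing equals $\langle f,R^\I_{st}(D,\cdot)\rangle$, and \eqref{eq:pair} applies.

Let $m\geqslant3$ and fix a third player $j\in S\setminus\{s,t\}$. For nonempty $T\subseteq S-j$, let $A(T)$ be the set of all links between $T$ and $(S-j)\setminus T$, and let $A'(T)$ be the set of all links between $T$ and $j$. Put
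\[
\theta_T=z_{A(T)}\,(1-z_{A'(T)})\qquad\text{and}\qquad J_T=\chi_T\,\chi_{S\setminus T}\,\theta_T .
\]
Then $\|\theta_T\|\leqslant2$. We assert that $J_T(x)$ is the indicator of the following event: $\chi_S(x)=1$ and $T$ is a block of $x|(S-j)$.

Indeed, suppose that this event occurs. Then $T$ is internally connected and $x$ avoids $A(T)$. Every block of $x|(S-j)$ inside $S-j$ has a link to $j$. So $x$ meets $A'(T)$ and $S\setminus T$ is internally connected, which gives $J_T(x)=1$. Conversely, if $J_T(x)=1$, then $T$ is a block of $x|(S-j)$, and a link in $A'(T)$ joins the internally connected sets $T$ and $S\setminus T$.

Each of $s$ and $t$ lies in exactly one block of $x|(S-j)$. Hence $\chi_S=\sum_{T\ni s}J_T=\sum_{T\ni t}J_T$, and in particular
\[
\sum_{T\colon s\in T,\,t\notin T}J_T=\sum_{T\colon t\in T,\,s\notin T}J_T .
\]
On the event indicated by this common sum, write $D_s-D_t=(D_s-D_j)+(D_j-D_t)$. Use the right-hand expression for the first difference and the left-hand expression for the second. We obtain
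\begin{align*}
\langle f\chi_S,D_s-D_t\rangle
={}&\sum_{T\colon s,t\in T}\bigl\langle (f\chi_{S\setminus T}\theta_T)\,\chi_T,\;D_s-D_t\bigr\rangle\\
&+\sum_{T\colon t\in T,\,s\notin T}\bigl\langle (f\chi_T\theta_T)\,\chi_{S\setminus T},\;D_s-D_j\bigr\rangle\\
&+\sum_{T\colon s\in T,\,t\notin T}\bigl\langle (f\chi_T\theta_T)\,\chi_{S\setminus T},\;D_j-D_t\bigr\rangle .
\end{align*}
In each term, the two players being compared lie in a proper subset of $S$. This subset is $T$ in the first sum and $S\setminus T$ in the other two. We apply the induction hypothesis to it, with the function in parentheses in place of $f$.

If the complement of this subset in $S$ has $r$ members, the term is at most $2c_r\gamma_{m-r}\|f\|\eps$ in absolute value. The complement consists of one prescribed player ($j$, $t$ or $s$, respectively) and $r-1$ members of $S\setminus\{s,t,j\}$. So each of the three sums has $\binom{m-3}{r-1}$ such terms, for $1\leqslant r\leqslant m-2$. By \eqref{eq:gamma} the total is at most $\gamma_m\|f\|\eps$.
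\end{proof}

Although the factor $6$ enters at every step of \eqref{eq:gamma}, its cumulative effect is only polynomial.

\begin{claim}\label{cl:gamma}
For all $m\geqslant2$, $\gamma_m\leqslant\binom{m+3}{5}F_{m-2}$.
\end{claim}

\begin{proof}
Consider the formal series $\Gamma(u)=\sum_{m\geqslant2}\gamma_mu^{m-2}/(m-2)!$. Recursion \eqref{eq:gamma} says that $\Gamma'=6C'\Gamma$ and $\Gamma(0)=1$. By \eqref{eq:C},
\[
\Gamma(u)=(2-e^u)^{-6}=\sum_{s\geqslant0}\binom{s+5}{5}(e^u-1)^s .
\]
Thus $\gamma_m=\sum_P\binom{\#P+5}{5}(\#P)!$, summed over the partitions of an $(m-2)$-set. The claim follows from $\#P\leqslant m-2$.
\end{proof}

Now fix a network $g$ and a player $i$. For $S\ni i$, let $A_S$ consist of the links outside $g$ together with all links between $S$ and $N\setminus S$. Then $z_{A_S}\chi_S$ indicates that $x\subseteq g$ and $B_i(x)=S$. Summing \eqref{eq:average} over $x\subseteq g$ gives
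\[
D_i(g)=\sum_{S\ni i}\frac1{\#S}\sum_{t\in S-i}\langle z_{A_S}\chi_S,\,D_i-D_t\rangle .
\]
By Claims \ref{cl:key} and \ref{cl:gamma},
\begin{align*}
|D_i(g)|&\leqslant\eps\sum_{m=2}^n\binom{n-1}{m-1}\frac{m-1}{m}\,\gamma_m
=\eps\,(n-1)\sum_{m=2}^n\binom{n-2}{m-2}\frac{\gamma_m}{m}\\
&\leqslant\eps\,\frac{(n-1)^2(n+1)(n+2)(n+3)}{120}\sum_{m=2}^n\binom{n-2}{m-2}F_{m-2}.
\end{align*}
By \eqref{eq:Bell}, the last sum is at most $2F_{n-2}$, and $(n-1)^2F_{n-2}\leqslant F_n$. Also, $(n+1)(n+2)(n+3)\leqslant\frac{15}{2}n^3$ for $n\geqslant2$. Hence $|D_i(g)|\leqslant\frac18n^3F_n\,\eps$, and Proposition \ref{prop:reduce}(a) yields the upper bound.

\subsubsection*{A defect of one permits an error of $F_n/(2n^3)$}

Let $\sigma(h)=\frac12(-1)^{k(h)}$. We charge a player $t$ the amount $\sigma(h)$, and return it to the block of $t$ in a way that respects equal bargaining power exactly. Formally, put
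\[
\Phi^t_i(h)=\sum_{x\subseteq h}\hat\sigma(x)\,\frac{\one[i\in B_t(x)]}{\#B_t(x)}
\qquad\text{and}\qquad
D^t_i(h)=\Phi^t_i(h)-\one[i=t]\,\sigma(h).
\]
The table $\Phi^t$ is the fair allocation of \citet{Navarro2007} when the block of $t$ has worth $\sigma(h)$ and all other blocks have worth zero. We verify directly the properties we need.

The dividend of $D^t$ at $x$ vanishes outside $B_t(x)$ and sums to zero on it. So $D^t$ is a transfer scheme by Lemma \ref{lem:div}(a). By Lemma \ref{lem:div}(b), $\eps^\I(\Phi^t)=0$, and therefore
\begin{equation}\label{eq:resDt}
R^\I_{ij}(D^t,h)=\bigl(\one[j=t]-\one[i=t]\bigr)\bigl(\sigma(h)-\sigma(h-ij)\bigr).
\end{equation}
It follows that $\eps^\I(D^t)\leqslant1$.

By symmetry, $b_n=D^t_t(g_N)$ does not depend on $t$. Since $\sum_t1/\#B_t(x)=k(x)$, summing over $t$ gives
\[
n\,b_n=\langle k,\sigma\rangle-n\,\sigma(g_N).
\]
We evaluate the pairing by \eqref{eq:k} and \eqref{eq:pair}. As $\sigma(g_N)=-\frac12$ and $\sigma(g_P)=\frac12(-1)^{\#P}$, all terms with $\#P\geqslant2$ are positive, and
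\[
b_n=\frac1{2n}\Bigl(n-1+\sum_{P\colon\#P\geqslant2}(\#P-2)!\Bigr)\geqslant\frac1{2n}\sum_P\frac{(\#P)!}{n^2}=\frac{F_n}{2n^3}.
\]
Proposition \ref{prop:reduce}(b), applied to $D^1$, provides the required rule. The estimate of $\ln K_\I(n)$ follows from the asymptotics of $F_n$. This proves Quantitative Axiomatization \ref{QI}. \qed

\subsubsection*{Proof of Corollary \ref{cor}}

(a) By symmetry and the zero sum, $D^t_i(g_N)=-b_n/(n-1)$ for $i\neq t$. Hence the transfer scheme
\[
D=\frac{n-1}{n\,b_n}\sum_{t\in N}y_t\,D^t
\]
has $D(g_N)=y$. By \eqref{eq:resDt}, $\eps^\I(D)\leqslant\max_{i,j}|y_i-y_j|/b_n$. Now apply Proposition \ref{prop:reduce}(b).

\medskip\noindent
(b) Let $Y(v,g)=Y^m(v,g)+\sum_tv(L_t)\,D^t(g)$ and $\Psi(v,\rho)=\sum_g\rho(g)Y(v,g)$. This rule is anonymous and linear in $v$. It is component balanced, because a block of $g(\rho)$ is a union of blocks of every $g$ with $\rho(g)>0$. Take the component additive game $v(g)=\one[L_1\subseteq g]$ and let $\rho(g_N)=1$. For $n\geqslant3$ we have $v(L_t)=\one[t=1]$, so $\Psi(v,\rho_h)-\Psi^m(v,\rho_h)=D^1(h)$. The defect at $(v,\rho)$ is at most one, and the error of player $1$ is $b_n$. \qed

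\subsection{Proof of Quantitative Axiomatization II}

\subsubsection*{The error is at most $(n-1)/2$ times the defect}

We follow the errors through the recursive formula for the Shapley value \citep{MaschlerOwen1989}. Let $D$ be a transfer scheme with $\eps=\eps^\II(D)$. Fix $g$ and write $d(S)=D(g|S)$. Every $S$ is a union of blocks of $g|S$, so $\sum_{j\in S}d_j(S)=0$. Also, $(g|S)\setminus L_j=g|(S-j)$. For $i\in S$ and $m=\#S$ it follows that
\[
\sum_{j\in S-i}R^\II_{ij}(D,g|S)=m\,d_i(S)-\sum_{j\in S-i}d_i(S-j).
\]
We show by induction that $|d_i(S)|\leqslant(m-1)\eps/2$. This is clear for $m=1$. For $m\geqslant2$, the identity gives
\[
m\,|d_i(S)|\leqslant(m-1)\,\eps+(m-1)\,\frac{(m-2)\,\eps}{2}=\frac{m(m-1)}{2}\,\eps .
\]
Taking $S=N$ proves the bound.

\subsubsection*{The bound is attained}

Let every neighbor of player $1$ pay one half to player $1$. That is, $D_1(h)=\frac12\#(h\cap L_1)$ and $D_j(h)=-\frac12\one[1j\in h]$ for $j\neq1$. This is a transfer scheme. We have $R^\II_{1j}(D,h)=\one[1j\in h]$, and the residuals between two other players vanish. Thus $\eps^\II(D)=1$ and $D_1(g_N)=(n-1)/2$. Proposition \ref{prop:reduce} completes the proof. \qed

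\section{A quantitative axiomatization of the Expected Position Value}

\paragraph{Balanced Link Contributions}

Like equal bargaining power, this property removes one link at a time. Its error constant nevertheless exceeds that of balanced contributions by only a logarithmic factor, and this factor is necessary.

\begin{qax}\label{QIII}
Every component balanced rule $\Psi$ satisfies
\[
|\Psi_i(v,\rho)-\Psi^p_i(v,\rho)|\leqslant\tfrac12(n-1)\,H_{d}\;\eps^\III(\Psi;v,\rho)
\]
for every component additive variable network game $(v,\rho)$ and every player $i$, where $d$ is the number of links of $i$ in $g(\rho)$. Moreover, for all sufficiently large $n$,
\[
\frac{n-1}{2}\Bigl(1-\frac{9}{(\ln n)^2}\Bigr)\bigl(\ln n-4\ln\ln n\bigr)\leqslant K_\III(n)\leqslant\frac{n-1}{2}\,H_{n-1}.
\]
In particular, $K_\III(n)=\frac12n\ln n+O(n\ln\ln n)$.
\end{qax}

\subsection{Proof of Quantitative Axiomatization III}

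Both bounds rest on an integral representation, in the spirit of the diagonal formula of \citet{Owen1972}. Let $g^p$ be the random network that retains each link of $g$ independently with probability $p$.

\begin{lemma}\label{lem:integral}
For every transfer scheme $D$, network $g$ and player $i$,
\[
D_i(g)=\frac12\int_0^1\mathbb E\Bigl[\,\sum_{j\neq i}R^\III_{ij}(D,g^p)\Bigr]\frac{dp}{p}.
\]
\end{lemma}

\begin{proof}
We may include the zero term $j=i$. Since $\sum_jD_j=0$ and every link has two ends,
\[
\sum_{j\in N}R^\III_{ij}(D,h)=\sum_{j\in N}\partial_jD_i(h)=2\sum_{l\in h}[D_i(h)-D_i(h-l)]=2\sum_{x\subseteq h}\#x\cdot\hat D_i(x).
\]
At $h=g^p$ the expectation is $2\sum_{x\subseteq g}\#x\cdot p^{\#x}\hat D_i(x)$. Dividing by $2p$ and integrating gives $D_i(g)-D_i(\varnothing)=D_i(g)$.
\end{proof}

\subsubsection*{The error is at most $(n-1)H_d/2$ times the defect}

If $i$ is isolated in $h$, then $\partial_iD_j(h)=0$. Also $\partial_jD_i(h)=0$, because $D_i$ vanishes on $h$ and on its subnetworks. So $R^\III_{ij}(D,h)=0$ for all $j$. If $i$ has $d$ links in $g$, Lemma \ref{lem:integral} therefore gives
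\[
|D_i(g)|\leqslant\frac{n-1}{2}\,\eps^\III(D)\int_0^1\frac{1-(1-p)^d}{p}\,dp=\frac{n-1}{2}\,H_d\;\eps^\III(D).
\]
Apply Proposition \ref{prop:reduce}(a) with $g=g(\rho)$.

\subsubsection*{The bound on $K_\III(n)$ is asymptotically attained}

We need a transfer scheme for which the residuals $R^\III_{1j}$ equal one on typical random networks, while no residual exceeds one in absolute value on any network.

For $j\neq1$, let $\kappa_j(h)$ be the largest number of distinct paths from $1$ to $j$ in $h$ that pairwise share no player other than $1$ and $j$. A direct link counts as one such path. Define a table $W$ by
\[
W_1(h)=0\qquad\text{and}\qquad W_j(h)=\sum_{s=1}^{\kappa_j(h)}\frac1{\max\{s,2\}}\quad(j\neq1).
\]
The vector $W(h)$ vanishes outside $B_1(h)$ and depends only on $h|B_1(h)$. Hence $w=\sum_jW_j$ is a component additive network game, and $W$ pays each block $B$ of $h$ the total $w(h|B)$. By the properties of $Y^p$ recalled after Theorem \ref{thm:exact},
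\[
D=Y^p(w,\cdot)-W
\]
is a transfer scheme, and
\begin{equation}\label{eq:resW}
R^\III_{ij}(D,h)=\partial_iW_j(h)-\partial_jW_i(h).
\end{equation}
In particular, $R^\III_{1j}(D,h)=\partial_1W_j(h)$.

\begin{claim}\label{cl:paths}
For all $i\neq j$ and all $h$, we have $0\leqslant\partial_iW_j(h)\leqslant1$. If $j\neq1$ and $\kappa_j(h)=\#(h\cap L_1)\geqslant2$, then $\partial_1W_j(h)=1$.
\end{claim}

\begin{proof}
The case $j=1$ is trivial. Let $j\ne1$, and fix a family of $r=\kappa_j(h)$ paths as in the definition. No two of them share a link. Deleting a link outside the family leaves $\kappa_j$ unchanged. Deleting a link of the family lowers $\kappa_j$ by at most one, and so lowers $W_j$ by at most $1/\max\{r,2\}$. The family has $r$ links at player $1$ and at most two at any player outside $\{1,j\}$. This proves the inequalities.

If $r=\#(h\cap L_1)\geqslant2$, then deleting any of the $r$ links of player $1$ lowers $\kappa_j$ to $r-1$. Each deletion thus lowers $W_j$ by exactly $1/r$.
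\end{proof}

By \eqref{eq:resW} and Claim \ref{cl:paths}, $\eps^\III(D)\leqslant1$. It remains to choose a network in which the links of player $1$ are the bottleneck. Put $\ell=\ln n$ and $d=\lfloor n/\ell^2\rfloor$. Let $g$ consist of all links among $N'=\{2,\dots,n\}$, together with $d$ links of player $1$.

\begin{claim}\label{cl:random}
For all sufficiently large $n$ and all $p\in[\ell^4/n,1]$, the following holds with probability at least $1-9/\ell^2$: for every $j\neq1$, $\kappa_j(g^p)=\#(g^p\cap L_1)\geqslant2$.
\end{claim}

\begin{proof}
Let $U$ be the set of neighbors of player $1$ in $g^p$, and put $b=\lfloor2np/\ell^2\rfloor$. The variable $\#U$ is binomial with mean $\mu=dp$, where $\ell^2/2\leqslant\mu\leqslant np/\ell^2$. By Chebyshev's inequality, $|\#U-\mu|\leqslant\mu/2$ except with probability at most $4/\mu\leqslant8/\ell^2$. On that event $2\leqslant\#U\leqslant b$.

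Next consider $g^p|N'$ as a graph on $N'$. Suppose that deleting at most $b$ players disconnects it. A smallest remaining block, say of size $s$, then has no link to the other remaining players. There are at least $(n-1-b)/2\geqslant n/3$ of these. The deleted set can be chosen in at most $n^b$ ways and the block in at most $n^s$ ways. So this event has probability at most
\[
n^b\sum_{s\geqslant1}\bigl(ne^{-np/3}\bigr)^s\leqslant2\exp\bigl((b+1)\ell-np/3\bigr)\leqslant e^{-np/4}\leqslant\ell^{-2}.
\]
These inequalities hold for large $n$, uniformly in $p$, because $np\geqslant\ell^4$ and $b\ell\leqslant2np/\ell$.

Outside the two exceptional events, the graph on $N'$ is $b$-connected and $2\leqslant\#U\leqslant b$. We use the fan form of Menger's theorem \citep[Section 9.2]{BondyMurty2008}: in a $b$-connected graph, any vertex $j$ can be joined to all members of any set of at most $b$ other vertices by paths that pairwise share only $j$. Apply this to $j\in N'$ and the set $U\setminus\{j\}$. Extend each path by its link to player $1$, and add the direct link if $j\in U$. This gives $\kappa_j(g^p)\geqslant\#U$, and the reverse inequality is clear.
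\end{proof}

The residuals $R^\III_{1j}(D,\cdot)$ are nonnegative. On the event of Claim \ref{cl:random} they all equal one at $g^p$, by Claim \ref{cl:paths}. Lemma \ref{lem:integral} now gives
\[
D_1(g)\geqslant\frac{n-1}{2}\Bigl(1-\frac9{\ell^2}\Bigr)\int_{\ell^4/n}^1\frac{dp}{p}=\frac{n-1}{2}\Bigl(1-\frac9{\ell^2}\Bigr)(\ell-4\ln\ell).
\]
Together with Proposition \ref{prop:reduce}, this proves Quantitative Axiomatization \ref{QIII}. \qed

\section{Concluding remarks}

We have replaced the three uniqueness theorems for variable network games by error bounds, and shown that these bounds are sharp to the extent stated in \eqref{eq:summary}. For a component balanced rule, nearly balanced contributions guarantee proximity to the Expected Myerson Value. Nearly equal bargaining power gives such a guarantee, in the worst case, only if the violations are factorially small.

The constants are determined by transfer schemes alone, so they apply to other models. For a fixed deterministic network game, the component balanced payoff tables are exactly the Myerson or Position table plus a transfer scheme. The axiomatizations of \citet{JW1996} and \citet{Slikker2007} therefore have the same constants. For the same reason, $K_\I(n)$ is the error constant of the axiomatization of \citet{Navarro2007}, in which the worth of a block may depend on the whole network.

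Component balance can be relaxed as well. Suppose that it fails by at most $\eta$ on each block, at every restriction of $\rho$. Spreading each discrepancy equally over its block restores it, and moves each payoff by at most $\eta/2$, since isolated players already receive zero. The defects of types I and II rise by at most $2\eta$, and that of type III by at most $2(n-1)\eta$. Our upper bounds hold with these enlarged defects and an additional term $\eta/2$.

Two questions remain open. The first is the exact power of $n$ in $K_\I(n)$. The second concerns rules under which a player's payoff depends only on the restriction of $\rho$ to that player's own component. For such rules, Example \ref{ex:local} shows that the error constant of equal bargaining power is at least exponential, and Quantitative Axiomatization \ref{QI} shows that it is at most $n^3F_n/8$. We do not know its true order.

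\begin{thebibliography}{99}

\bibitem[Beniamini(2020)]{Beniamini2020}
Beniamini, G. (2020): ``The Approximate Degree of Bipartite Perfect Matching,'' arXiv:2004.14318.

\bibitem[Beniamini and Nisan(2020)]{BN2020}
Beniamini, G. and N. Nisan (2020): ``Bipartite Perfect Matching as a Real Polynomial,'' arXiv:2001.07642.

\bibitem[Bondy and Murty(2008)]{BondyMurty2008}
Bondy, J.~A. and U.~S.~R. Murty (2008): \emph{Graph Theory}, Springer.

\bibitem[Borkotokey et~al.(2021)]{Borkotokey2021}
Borkotokey, S., S. Chakrabarti, R.~P. Gilles, L. Gogoi, and R. Kumar (2021): ``Probabilistic Network Values,'' \emph{Mathematical Social Sciences}, 113, 169--180.

\bibitem[Borm et~al.(1992)]{BOT1992}
Borm, P., G. Owen, and S. Tijs (1992): ``On the Position Value for Communication Situations,'' \emph{SIAM Journal on Discrete Mathematics}, 5, 305--320.

\bibitem[Calvo et~al.(1999)]{Calvo1999}
Calvo, E., J. Lasaga, and A. van den Nouweland (1999): ``Values of Games with Probabilistic Graphs,'' \emph{Mathematical Social Sciences}, 37, 79--95.

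\bibitem[Chakrabarti et~al.(2021)]{CGGBK}
Chakrabarti, S., L. Gogoi, R.~P. Gilles, S. Borkotokey, and R. Kumar (2021): ``Expected Values for Variable Network Games,'' arXiv preprint, August 2021, revised October 2022.

\bibitem[Chambers and Echenique(2025)]{ChambersEchenique}
Chambers, C.~P. and F. Echenique (2025): ``Decision Theory and the `Almost Implies Near' Phenomenon,'' arXiv:2502.07126.

\bibitem[G\'omez et~al.(2008)]{Gomez2008}
G\'omez, D., E. Gonz\'alez-Arang\"uena, C. Manuel, and G. Owen (2008): ``A Value for Generalized Probabilistic Communication Situations,'' \emph{European Journal of Operational Research}, 190, 539--556.

\bibitem[Harsanyi(1959)]{Harsanyi1959}
Harsanyi, J.~C. (1959): ``A Bargaining Model for the Cooperative $n$-Person Game,'' in \emph{Contributions to the Theory of Games IV}, Princeton University Press.

\bibitem[Huettner(2026)]{Huettner2026}
Huettner, F. (2026): ``Balanced Contributions in Networks and Games with Externalities,'' arXiv:2604.13794.

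\bibitem[Hyers(1941)]{Hyers1941}
Hyers, D.~H. (1941): ``On the Stability of the Linear Functional Equation,'' \emph{Proceedings of the National Academy of Sciences}, 27, 222--224.

\bibitem[Jackson and Wolinsky(1996)]{JW1996}
Jackson, M.~O. and A. Wolinsky (1996): ``A Strategic Model of Social and Economic Networks,'' \emph{Journal of Economic Theory}, 71, 44--74.

\bibitem[Maschler and Owen(1989)]{MaschlerOwen1989}
Maschler, M. and G. Owen (1989): ``The Consistent Shapley Value for Hyperplane Games,'' \emph{International Journal of Game Theory}, 18, 389--407.

\bibitem[Meessen(1988)]{Meessen1988}
Meessen, R. (1988): ``Communication Games,'' Master's thesis, University of Nijmegen.

\bibitem[Myerson(1977a)]{Myerson1977}
Myerson, R.~B. (1977a): ``Graphs and Cooperation in Games,'' \emph{Mathematics of Operations Research}, 2, 225--229.

\bibitem[Myerson(1977b)]{Myerson1977b}
Myerson, R.~B. (1977b): ``Values of Games in Partition Function Form,'' \emph{International Journal of Game Theory}, 6, 23--31.

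\bibitem[Myerson(1980)]{Myerson1980}
Myerson, R.~B. (1980): ``Conference Structures and Fair Allocation Rules,'' \emph{International Journal of Game Theory}, 9, 169--182.

\bibitem[Navarro(2007)]{Navarro2007}
Navarro, N. (2007): ``Fair Allocation in Networks with Externalities,'' \emph{Games and Economic Behavior}, 58, 354--364.

\bibitem[Owen(1972)]{Owen1972}
Owen, G. (1972): ``Multilinear Extensions of Games,'' \emph{Management Science}, 18, 64--79.

\bibitem[Rota(1964)]{Rota1964}
Rota, G.-C. (1964): ``On the Foundations of Combinatorial Theory I. Theory of M\"obius Functions,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 2, 340--368.

\bibitem[Slikker(2007)]{Slikker2007}
Slikker, M. (2007): ``Bidding for Surplus in Network Allocation Problems,'' \emph{Journal of Economic Theory}, 137, 493--511.

\bibitem[Wilf(1994)]{Wilf1994}
Wilf, H.~S. (1994): \emph{generatingfunctionology}, 2nd ed., Academic Press.

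\end{thebibliography}

\end{document}
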